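\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Po}{\mathcal P}
\newcommand{\Ha}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Nev}{N_{\mathrm{ev}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Solve}{Solve}

\title[Monotone schemes in linear time and polylogarithmic memory]
{Monotone schemes for uniformly parabolic Hamilton-Jacobi-Bellman equations
in linear time and polylogarithmic memory}
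\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider explicit monotone lattice schemes for Hamilton-Jacobi-Bellman
equations in a fixed dimension $d$, with a bounded stencil, a bounded drift
and a uniformly elliptic controlled diffusion. Games and optimal stopping are
allowed. Dynamic programming on a space-time grid of $N$ nodes evaluates the
scheme $N$ times and stores a whole time layer of the value function. We show
that this storage can be avoided at asymptotically no cost in evaluations.
A deterministic algorithm prints all $N$ values with error $\eps$, using
$(1+o(1))N$ evaluations, $O(N)$ other word operations, and
$(\log (N/\eps))^{O(d)}$ bits of memory. The coefficients of the scheme need
no regularity. We also prove that, for $d\geq 5$ and a suitable inverse
polynomial accuracy, any algorithm doing this task with $O(N)$ black box
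evaluations needs memory of order at least $(\log N)^{(d-4)/2}$. Without
ellipticity, it needs order $\rho^{d-4}$ on a grid with $\rho$ points per side.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

Let $\xi$ be a diffusion on $\R^d$, driven by a switching control $\mu$ with
values in a finite set $\M$ and by a continuum control $u$ with values in a
set $\U$:
\[ d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}(\xi_s,u_s)\,dW_s\enspace .\]
The controller maximizes the expected sum of a running reward $\ell^m$ and of
a final reward $\psi$, discounted at a rate $\delta^m\geq 0$. We normalize the
horizon to $1$. The value function is then the viscosity solution of the
Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
\partial_t v+\Ha[v]=0\quad\text{on }[0,1)\times\R^d,\qquad v(1,\cdot)=\psi\enspace,
\end{equation}
where, the coefficients being taken at $(x,u)$,
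\[ \Ha[v]=\max_{m\in\M,\,u\in\U}\Big\{\tfrac12\tr\big(\sigma^m(\sigma^m)\tp D^2v\big)
+f^m\cdot Dv-\delta^m v+\ell^m\Big\}\enspace .\]

Dynamic programming computes $v(t,\cdot)$ from $v(t+h,\cdot)$, so it keeps some
representation of a function of $d$ variables. In the Markov chain
approximations of Kushner~\cite{KD}, this is a table with about $h^{-d/2}$
entries. For a linear equation the table can be avoided, since the value at a
point is an average over trajectories that can be simulated one at a time.
With a control, each step of an optimal trajectory depends on the unknown
function itself.

In~\cite{FTW}, Fahim, Touzi and Warin replaced the table by regressions on
simulations of an uncontrolled diffusion. Warin~\cite{Warin} reports that
memory, before computing time, is what stops such methods as the dimension
grows. In~\cite{MKH}, McEneaney, Kaise and Han represented the value function
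by a supremum of quadratic forms. Gaubert, McEneaney and Qu~\cite{GMQ} showed
that expansions by forms with a common Hessian need in general about
$\eps^{-d/2}$ terms to reach an error $\eps$.

In~\cite{AF1,AF2,AF3}, Akian and Fodjo combined the probabilistic and max-plus
approaches, so that the number of stored forms is bounded by the sample size.
In~\cite{AF3}, they made the underlying time discretization monotone under
weak assumptions and bounded its error by $O(h^{1/10})$. They left open the
complexity of the full method as a function of the error. This leads to a
question which makes sense for any monotone scheme: how much must be
remembered about the value function, and how much time is lost by remembering
less?

Here, we answer this question for explicit monotone lattice schemes with a
bounded stencil and a bounded drift, in a fixed dimension. Let $N$ be the
number of space-time nodes, let $\eps,\theta\in(0,1]$ and
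$L=\lceil\log_2(2N/(\theta\eps))\rceil$. When the scheme is uniformly
elliptic, Theorem~\ref{th-main} gives a deterministic algorithm which prints
all the values with error $\eps$, using
\[ \text{at most }(1+\theta)N\text{ evaluations of the scheme and }
O(\theta^{-3d/2}L^{3d+3})\text{ bits of memory.}\]
Plain dynamic programming already uses $N$ evaluations, and no deterministic
algorithm can use fewer. The point of the theorem is that the two bounds hold
together. It requires neither convexity, nor smallness of the controlled part
of the diffusion, nor continuity of the coefficients. When~\eqref{HJB} is
uniformly parabolic with bounded Lipschitz data, it gives $v$ with error
$\eps$ in $O(\log^{3d+3}(1/\eps))$ bits, with at most twice the evaluations of
the grid method (Corollary~\ref{cor-hjb}).

Theorem~\ref{th-lower} shows that, for algorithms which print all the values
of a black box scheme after $O(N)$ evaluations, the exponent of the logarithm
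must grow linearly with $d$. It also shows that ellipticity cannot be dropped:
without it, such algorithms need order $\rho^{d-4}$ bits when a time layer has
$\rho^d$ nodes. The running time of our method is that of a grid method, so it
remains exponential in $d$. Its constants come from the Krylov-Safonov theory
and are very large, and we make no claim of practical efficiency.

The method rests on the following representation. Up to an exponentially
small error, the value function at a given time is the value of the same
control problem on a short horizon, with zero final reward and with a few
piecewise constant intermediate rewards. We store these rewards, and we find
them by calling the method recursively on the short horizon.

The closest earlier idea is the segmental refinement of Brandt~\cite{Brandt},
a multigrid method designed to solve elliptic problems to truncation accuracy
in polylogarithmic memory; see Adams~\cite{Adams} for a description and
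experiments. It recovers fine values by interpolation and smoothing, and we
know of no proof for it in the nonsmooth fully nonlinear case. General space
saving simulations~\cite{Williams} leave a polynomial memory and do not
preserve the running time. The derandomization of Nisan~\cite{Nisan} gives
polynomial time and polylogarithmic memory for linear schemes. Our
reconstruction adapts the determining volume elements of Jones and
Titi~\cite{JT} and the nudging of Azouani, Olson and Titi~\cite{AOT}, which
were developed for the Navier-Stokes equations. The alternation of cuts in
space and in time is in the spirit of Frigo and Strumpen~\cite{FS}.

The schemes and the model of computation are described in
Section~\ref{sec-schemes}. Section~\ref{sec-est} contains the estimates behind
the reconstruction. The algorithm is presented and analyzed in
Section~\ref{sec-algo} and applied to~\eqref{HJB} in Section~\ref{sec-hjb}.
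The lower bounds are proved in Section~\ref{sec-lower}.

\section{Monotone probabilistic schemes on a lattice}\label{sec-schemes}

We measure time and space in numbers of steps. Thus $[s,s')$ is an interval of
integers, and a \emph{box} is a product of $d$ finite intervals of $\Z$. We
write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of
vectors, and $\|\cdot\|$ for the sup-norm of functions.

Fix integers $d,R\geq1$ and $\beta\geq 0$, and a number $\kappa>0$. Except in
Section~\ref{sec-hjb}, the positive constants $c,C$ and those in $O(\cdot)$
depend only on these four parameters. Let $E=\{-R,\ldots,R\}^d$ and
$E_0=\{0,\pm e_1,\ldots,\pm e_d\}$. Given a number $H\geq 1$ of time steps,
let $\Po$ be the set, assumed nonempty, of probability vectors $p$ on $E$ such
that
\begin{equation}\label{defP}
p(e)\geq\kappa\quad\text{for }e\in E_0,\qquad
\Big|\sum_{e\in E}p(e)\,e\Big|\leq \frac{\beta}{\sqrt H}\enspace .
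\end{equation}
The first condition is uniform ellipticity. The second one says that the drift
is bounded when the time step is $1/H$ and the space step is of order
$1/\sqrt H$.

A \emph{scheme} is a family $T=(T_t)_{0\leq t<H}$ of operators on the bounded
functions $\Z^d\to\R$. We use the following assumptions.
\begin{itemize}
\item[\bf(S1)] For all $t,x,\phi,\phi'$,
\[ T_t(\phi)(x)-T_t(\phi')(x)\leq\max_{p\in\Po}\sum_{e\in E}p(e)\,(\phi-\phi')_+(x+e)\enspace .\]
\item[\bf(S2)] $\|T_t(0)\|\leq1$ for all $t$.
\end{itemize}
By (S1), $T_t$ is monotone and nonexpansive in the sup-norm, and
$T_t(\phi)(x)$ depends only on the restriction of $\phi$ to $x+E$. Moreover,
(S1) is preserved when a fixed bounded function is added to $T_t$, and when
$T_t$ is multiplied by an indicator function.

The main example is
\begin{equation}\label{example}
T_t(\phi)(x)=\max_{a}\min_{b}\Big\{\ell^{a,b}_{t,x}
+\chi^{a,b}_{t,x}\sum_{e\in E}p^{a,b}_{t,x}(e)\,\phi(x+e)\Big\}\enspace,
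\end{equation}
with arbitrary $\ell^{a,b}_{t,x}\in[-1,1]$, $\chi^{a,b}_{t,x}\in[0,1]$ and
$p^{a,b}_{t,x}\in\Po$. The choice $\chi=0$ encodes a final reward, a stopping
decision, or a Dirichlet condition on an arbitrary set. We call the scheme
\emph{linear} when there is a single pair $(a,b)$.

Let $\Omega$ be a box or the whole lattice. The \emph{solution of the problem}
$(T,[s,s'),\Omega)$ is the function $v$ given by
\begin{equation}\label{scheme}
v(s',\cdot)=0,\qquad v(t,\cdot)=\one_\Omega\,T_t(v(t+1,\cdot))\quad\text{for }s\leq t<s'\enspace .
\end{equation}
The \emph{duration} of the problem is $s'-s$, and its \emph{volume} is
$(s'-s)\,\#\Omega$.

An \emph{evaluation} is a call to a subroutine which receives $t$, $x$, an
integer $q$ and dyadic values of $\phi$ on $x+E$, and returns a multiple of
$2^{-q}$ within $2^{-q}$ of $T_t(\phi)(x)$. Algorithms access the scheme only
in this way. They print triples $(t,x,\text{value})$, in any order, on a
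write-only output. The \emph{memory} counts all working bits, apart from the
workspace of the subroutine, which is reused at each call. A \emph{word
operation} is an arithmetic operation, a comparison or a memory access on
numbers of $O(L)$ bits, with $L$ as in the introduction.

\section{Reconstruction from local averages and its estimates}\label{sec-est}

Let $r$ be a power of $2$. A \emph{cell} of size $r$ is a set $B=y+[0,r)^d$
with $y\in r\Z^d$. A \emph{cylinder} of size $r$ is a set
$Q=[s,s+r^2)\times B$, and it is \emph{dyadic} if $s\in r^2\Z$. We denote by
$\Av(w;Q)$ the mean of a function $w$ on $Q$.

The next result says that a correction which is constant on cells brings two
solutions closer by a fixed factor, whatever the size of the cells.

\begin{theorem}\label{th-contr}
There exist an integer $\nu\geq2$ and a negative power $\gamma$ of $2$,
depending only on $d,R,\beta,\kappa$, with the following property. Let $T$
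satisfy {\rm(S1)}, let $r\leq\sqrt H$ be a power of $2$ and let
$\tau=\nu r^2$. Let $w=v-v'$, where $v$ and $v'$ are bounded and both satisfy
the recursion $v(t,\cdot)=T_t(v(t+1,\cdot))$ for $s\leq t<s+\tau$. Then, for
every cell $B$ of size $r$ and every $x\in B$,
\[ \big|w(s,x)-\gamma\Av\big(w;[s+\tau-r^2,s+\tau)\times B\big)\big|
\leq(1-\gamma/2)\,\|w(s+\tau,\cdot)\|\enspace .\]
\end{theorem}

The proof uses a discrete form of the growth lemma of Krylov and
Safonov~\cite{KS}. Such estimates are known for difference operators, see Kuo
and Trudinger~\cite{KT}. We prove the version that we need, using sliding
paraboloids as in~\cite{Savin} and stacked cylinders as in~\cite{IS}.

Take any $p_{t,x}\in\Po$, for $(t,x)\in\Z\times\Z^d$, and let $X$ be the Markov
chain which moves from $x$ at time $t$ to $x+e$ at time $t+1$ with probability
$p_{t,x}(e)$. For $A\subset\Z\times\Z^d$, let $\pi_A(t,x)$ be the probability,
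given $X_t=x$, that $(t',X_{t'})\in A$ for some $t'\geq t$.

\begin{lemma}\label{lem-growth}
There exist constants $\nu\geq 2$ (an integer) and $c_0>0$ such that the
following holds. If $Q=[s,s+r^2)\times B$ is a cylinder of size
$r\leq\sqrt H$, $A\subset Q$ and $\#A\geq\#Q/7$, then
$\pi_A(s-(\nu-1)r^2,x)\geq c_0$ for all $x\in B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th-contr}]
Take $\nu$ from Lemma~\ref{lem-growth} and $\gamma\leq c_0/6$. By (S1), we can
choose $p_{t,x}\in\Po$ such that $w_+(t,X_t)$ is a submartingale for
$s\leq t\leq s+\tau$. Also $|w|\leq\|w(s+\tau,\cdot)\|$ at these times. We use
only these two facts, so we may assume that $\|w(s+\tau,\cdot)\|=1$. Let $Q$
be the cylinder in the statement and $\bar w=\Av(w;Q)$.

If $\bar w\geq1/2$, then $w(s,x)-\gamma\bar w\leq1-\gamma/2$. Otherwise, let
$A=Q\cap\{w\leq3/4\}$ and $\alpha=\#A/\#Q$. From
$1/2>\bar w\geq\frac34(1-\alpha)-\alpha$, we get $\alpha>1/7$. Stop the
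submartingale at the first visit to $A$, or else at time $s+\tau$.
Lemma~\ref{lem-growth} gives $w(s,x)\leq1-c_0/4$, so that
\[ w(s,x)-\gamma\bar w\leq1-c_0/4+\gamma\leq1-\gamma/2\enspace .\]
The lower bound follows by exchanging $v$ and $v'$.
\end{proof}

To prove Lemma~\ref{lem-growth}, we first treat sets which almost fill a
cylinder.

\begin{lemma}\label{lem-full}
There exist a constant $\zeta\in(0,1)$ and, for each $k$, a constant $c(k)>0$
such that the following holds. Let $Q=[s,s+r^2)\times B$ be a cylinder of size
$r\leq\sqrt H$, let $x_B\in\R^d$ be the center of $B$, and assume that
$\#(A\cap Q)\geq(1-\zeta)\#Q$. Then $\pi_A(t,x)\geq c(k)$ whenever
$3dr^2\leq s-t\leq kr^2$ and $|x-x_B|_\infty\leq2r$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for a suitable $\zeta$ and for $r\geq16$,
\begin{equation}\label{step1}
\pi_A(s,x_0)\geq1/256\qquad\text{if }|x_0-x_B|\leq r/8\enspace .
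\end{equation}
Translate so that $(s,x_0)=(0,0)$, and suppose that~\eqref{step1} fails. For
$y\in\Z^d$ with $|y|\leq r/16$, set
\[ F_y(t,x)=r^2\pi_A(t,x)+|x-y|^2+t\enspace .\]
Let $j$ be an integer with $r^2/128\leq j\leq r^2/64$. Then $F_y(0,0)\leq j$.
Choose a point $(t,x)$ such that $F_y(t,x)\leq j$, with $t$ as large as
possible. We have $0\leq t\leq r^2/64$, $|x-y|\leq r/8$ and
$\pi_A(t,x)\leq1/64$. In particular $|x-x_B|\leq5r/16$, and
$(t,x)\in Q\setminus A$.

Since $t$ is maximal, $G_e:=F_y(t+1,x+e)-j>0$ for all $e\in E$. Using
$\sum_ep_{t,x}(e)\pi_A(t+1,x+e)\leq\pi_A(t,x)$ and~\eqref{defP}, we get
\[ \sum_ep_{t,x}(e)G_e\leq1+2|x-y|\frac{\beta}{\sqrt H}+dR^2\leq C_1:=1+\beta+dR^2\enspace .\]
Hence $0<G_e\leq C_1/\kappa$ for $e\in E_0$. Now
\[ G_{e_i}-G_0=r^2\big(\pi_A(t+1,x+e_i)-\pi_A(t+1,x)\big)+2(x_i-y_i)+1\enspace .\]
So the point $(t,x)$ confines each $y_i$ to an interval of length
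$C_1/\kappa$. Once $y$ is also known, the bounds on $G_0$ confine $j$ to such
an interval. Thus at most $(1+C_1/\kappa)^{d+1}$ pairs $(y,j)$ lead to the same
point. There are at least $cr^{d+2}$ pairs, so $\#(Q\setminus A)\geq c'\#Q$
for a constant $c'>0$. This is a contradiction when $\zeta<c'$.

\emph{Step 2.} Start the chain at a point $(t,x)$ as in the statement. For
$t\leq n\leq s$, set
\[ Y_n=X_n-x-\frac{n-t}{s-t}(x_B-x),\qquad Z_n=1-64|Y_n|^2/r^2\enspace .\]
Let $\EE_n$ be the expectation given the past at time $n$. The increment
$\xi=Y_{n+1}-Y_n$ differs from $X_{n+1}-X_n$ by at most $C/r$, so $|\xi|\leq C$
and $|\EE_n\xi|\leq C/r$. Put
$\Delta=Z_{n+1}-Z_n=-64(2Y_n\cdot\xi+|\xi|^2)/r^2$. When $Z_n>0$, we have
$\EE_n\Delta\geq-C_2/r^2$ for a constant $C_2$, and
$(Z_n+\Delta)_+^2\geq Z_n^2+2Z_n\Delta+\Delta_+^2$. Therefore
\[ \EE_n(Z_{n+1})_+^2\geq Z_n^2-2C_2Z_n/r^2+\EE_n\Delta_+^2\enspace .\]
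If $Z_n>1/2$, we use $2C_2Z_n\leq4C_2Z_n^2$. If $0<Z_n\leq1/2$, then
$|Y_n|\geq r/12$. One of the moves $\pm e_i$ then gives $\Delta\geq c/r$, as
soon as $r$ exceeds some constant. In that case
$\EE_n\Delta_+^2\geq c_2/r^2$ with $c_2>0$, and we use
$c_2-2C_2Z_n\geq-C_2^2Z_n^2/c_2$. So there are constants $C_3$ and
$r_1\geq16$, with $r_1^2\geq 2C_3$, such that for $r\geq r_1$,
\[ \EE_n(Z_{n+1})_+^2\geq(1-C_3/r^2)(Z_n)_+^2\enspace ,\]
the case $Z_n\leq0$ being trivial. Since $Z_t=1$ and $Z_s\leq1$, the event
$Z_s>0$ has probability at least $e^{-2C_3k}$. On this event
$|X_s-x_B|<r/8$, and~\eqref{step1} proves the lemma for $r\geq r_1$.

\emph{Step 3.} If $r<r_1$, pick $(t',x')\in A\cap Q$. We have
$\sum_i|x_i-x'_i|\leq3dr^2\leq t'-t\leq(k+1)r_1^2$. So a path with moves in
$E_0$ joins $(t,x)$ to $(t',x')$, and its probability is at least
$\kappa^{(k+1)r_1^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-growth}]
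We may assume that $s=0$. Fix an integer $k$ such that
\[ \mu:=(1-\zeta)^{-1}\big(1+(d+1)/k\big)^{-1}>1\enspace .\]
For an interval $I=[a,a+n)$, put $I^-=[a-(k+d)n,\,a-dn)$. Any finite family of
intervals satisfies
\begin{equation}\label{stack}
\#\textstyle\bigcup I\leq\big(1+(d+1)/k\big)\,\#\bigcup I^-\enspace .
\end{equation}
Indeed, let $[b,b')$ be the maximal interval of $\bigcup I^-$ which contains a
given $I^-$. Then $n\leq(b'-b)/k$ and $I\subset[b,b'+(d+1)n)$. Summing over the
maximal intervals gives~\eqref{stack}. For a cylinder $P=I\times B'$, we put
$P^-=I^-\times B'$.

We construct sets $A_j\subset[-j(k+d)r^2,r^2)\times B$, starting from $A_0=A$.
Call a dyadic cylinder contained in $\Z\times B$ \emph{full} if $A_j$ has
density at least $1-\zeta$ in it. If some cylinder of size $r$ is full, we
stop. Otherwise, each point of $A_j$ is a full cylinder of size $1$, so it lies
in a maximal full cylinder, of size less than $r$. The dyadic parent of that
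cylinder is not full. Let $P_1,P_2,\ldots$ be the maximal ones among these
parents. They are disjoint and cover $A_j$, hence
$\#\bigcup P_i\geq\#A_j/(1-\zeta)$.

Set $A_{j+1}=\bigcup P_i^-$. This set satisfies the required inclusion.
Applying~\eqref{stack} above each point of $B$, we get
$\#A_{j+1}\geq\mu\,\#A_j$. Lemma~\ref{lem-full}, applied to a full child of
$P_i$, gives $\pi_{A_j}\geq c_3:=c(4(k+d+1))$ on $P_i^-$. By the strong Markov
property, $\pi_{A_j}\geq c_3\pi_{A_{j+1}}$ everywhere.

As long as the construction continues, $\mu^j/7\leq1+j(k+d)$. It therefore
stops at some $j$ bounded by a constant integer $j_0$. At this stage, a
cylinder of size $r$ with base $B$ is full, and it starts between the times
$-j_0(k+d)r^2$ and $0$. Take $\nu=j_0(k+d)+3d+1$. Lemma~\ref{lem-full} gives
$\pi_{A_j}(-(\nu-1)r^2,x)\geq c(\nu)$ for $x\in B$. The result follows with
$c_0=c_3^{j_0}c(\nu)$.
\end{proof}

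We shall also need to bound the effect of a truncation in space.

\begin{lemma}\label{lem-trunc}
Let $T$ satisfy {\rm(S1)} and let $\Omega'\subset\Omega$. Let $v$ and $v'$ solve
$(T,[s,s'),\Omega)$ and $(T,[s,s'),\Omega')$, with $n=s'-s\leq H$. Then
$\|v-v'\|\leq\|v\|$. Moreover, if $K\geq1$ and
$|x-y|_\infty>(\beta+2R)\sqrt{nK}$ for all $y\in\Omega\setminus\Omega'$, then
$|v(t,x)-v'(t,x)|\leq2de^{-K}\|v\|$ for all $t$.
\end{lemma}

\begin{proof}
Let $w=|v-v'|$. It vanishes at time $s'$ and outside $\Omega$, and it is at most
$\|v\|$ on $\Omega\setminus\Omega'$. By (S1), we can choose $p_{t,x}\in\Po$ so
that $w(t,X_t)$ is a submartingale until $X$ enters $\Omega\setminus\Omega'$.
Hence $w(t,x)$ is at most $\|v\|$ times the probability of entering this set
within $n$ steps. The accumulated drift is at most
$n\beta/\sqrt H\leq\beta\sqrt n$. So, under the distance condition, some
coordinate of the martingale part of $X$ must move by more than $2R\sqrt{nK}$.
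Its increments lie in intervals of length $2R$, and the maximal
Azuma-Hoeffding inequality bounds the probability by $2de^{-2K}$.
\end{proof}

\section{The low memory method}\label{sec-algo}

The procedure $\Solve$ below \emph{emits} approximate values of the solution of
a problem, one for each node. Its caller uses them as they arrive and does not
store them. The procedure first cuts the box into tiles with small overlaps.
It then cuts the time interval in two halves. Between the two halves, it keeps
only the corrections given by Theorem~\ref{th-contr}.

\begin{algorithm}\label{algo}\

\noindent\emph{Input:} A scheme $T$ with $H$ steps, a box $\Omega$ containing
$0$, and $\eps,\theta\in(0,1]$.

\noindent\emph{Output:} An approximation of the solution of $(T,[0,H),\Omega)$
at each node.

\noindent$\bullet$ \emph{Initialization:} Set $N=H\,\#\Omega$ and
\[ L=\Big\lceil\log_2\frac{2N}{\theta\eps}\Big\rceil,\qquad
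\Lambda=\Big\lceil\frac{4(2d+1)L}{\theta}\Big\rceil,\qquad K=C_*L\enspace,\]
where $C_*\geq3$ is an integer constant so large that
\begin{equation}\label{defK}
2de^{-K}\leq2^{-16L},\qquad(1-\gamma/2)^K\leq2^{-16L}\enspace .
\end{equation}
All evaluations are made with precision $2^{-10L}$. If $\#\Omega<L$,
iterate~\eqref{scheme} directly. Otherwise, print what
$\Solve(T,[0,H),\Omega)$ emits.

\noindent$\bullet$ \emph{Procedure $\Solve(\Phi,[s,s'),\Omega)$:} Set $n=s'-s$
and $\omega=K+\lceil(\beta+2R)\sqrt{nK}\rceil$. Cut each side of $\Omega$ into
intervals of $\Lambda\omega$ points, the last one being possibly shorter. This
partitions $\Omega$ into tiles. For each tile $\Omega_0$ in turn, let
$\Omega'$ be the box of the points of $\Omega$ within
$|\cdot|_\infty$-distance $\omega$ of $\Omega_0$. Apply (1) or (2), emitting
only values at points of $\Omega_0$, and then release the memory used for this
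tile.

(1) If $n<\nu\Lambda K^2$, solve $(\Phi,[s,s'),\Omega')$ by
iterating~\eqref{scheme}, keeping two time layers, and emit the values.

(2) Otherwise, let $r$ be the largest power of $2$ such that
$\nu\Lambda K^2r^2\leq n$. Set
\[ \tau=\nu r^2,\qquad\bar s=s+\lfloor n/2\rfloor,\qquad
t_i=\bar s+(K-i)\tau\quad(0\leq i\leq K)\enspace .\]
For $1\leq i\leq K$ and each cell $B$ of size $r$ which meets $\Omega'$, let
$Q_{i,B}=[t_{i-1}-r^2,t_{i-1})\times B$ and initialize $g_i(B)=0$. View $g_i$
as a function which is constant on these cells and zero elsewhere. Let
$\Phi^g$ be the scheme obtained by adding $g_i$ to $\Phi_{t_i}$ for each $i$.
In the means below, the values outside $\Omega'$ are zero.

(a) Call $\Solve(\Phi,[\bar s,s'),\Omega')$. Emit its values, and accumulate
their means $\alpha_i(B)$ on all the cylinders $Q_{i,B}$.

(b) For $i=1,\ldots,K$, call $\Solve(\Phi^g,[t_i,t_0),\Omega')$ with the
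current $g$. Emit nothing, and accumulate the means $\tilde\alpha_i(B)$ of its
values on the cylinders $Q_{i,B}$. After the call, round
$\alpha_i(B)-\tilde\alpha_i(B)$ to a multiple of $2^{-10L}$, multiply it by
$\gamma$, and store the result in $g_i(B)$.

(c) Call $\Solve(\Phi^g,[s,t_0),\Omega')$, and emit its values at the times
$t<\bar s$.
\end{algorithm}

Every scheme $\Phi$ which occurs is the sum of $T$ and of corrections stored by
the calls in progress. It satisfies (S1), and one evaluation of $\Phi$ uses one
evaluation of $T$.

\begin{theorem}\label{th-main}
Let $T$ satisfy {\rm(S1)} and {\rm(S2)}, with $\kappa>0$. Algorithm~\ref{algo}
prints one value for each of the $N$ nodes of $[0,H)\times\Omega$, and this
value is within $\eps$ of the solution of $(T,[0,H),\Omega)$. The algorithm
uses
\begin{enumerate}
\item[(i)] at most $(1+\theta)N$ evaluations of $T$;
\item[(ii)] $O(\theta^{-3d/2}L^{3d+3})$ bits of memory;
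\item[(iii)] $O((1+\theta L)N)$ other word operations.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $\#\Omega<L$ follows from the nonexpansiveness of $T$, so we assume
that $\#\Omega\geq L$. In Step (2), we have
\begin{equation}\label{short}
K^2\tau\leq n/\Lambda,\qquad \Lambda\geq12\enspace .
\end{equation}
Hence $t_0\leq s'$, and each recursive call has duration at most $2n/3$. Give
depth $0$ to the first call. All depths are then at most $\log_{3/2}H$, which
is less than $J:=2L$. By induction, each call emits exactly one value for each
of its nodes.

\emph{Error.} Set $\eta=2^{-9L}$, $\eta_j=16^{J-j}\eta$ and $M_j=6^jH$. Then
$\eta_0=2^{-L}\leq\eps$ and $M_J\leq2^{7L}$. We prove the following claim by
downward induction on $j$: if the exact solution $v$ of a call of depth $j$
satisfies $\|v\|\leq M_j$, then the emitted values are within $\eta_j$ of $v$.
For $j=0$ the hypothesis holds, by (S2) and nonexpansiveness.

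Fix a tile and let $v'$ solve $(\Phi,[s,s'),\Omega')$. By
Lemma~\ref{lem-trunc} and~\eqref{defK},
\begin{equation}\label{loc}
\|v'\|\leq2M_j,\qquad|v-v'|\leq\eta\quad\text{on }[s,s')\times\Omega_0\enspace .
\end{equation}
In Step (1), the errors of the evaluations add up to at most
$H2^{-10L}\leq\eta$, and the claim follows.

Consider Step (2), and write $\eta'=\eta_{j+1}$. The exact solution of the call
in (a) is a restriction of $v'$. By induction, its values and the means
$\alpha_i(B)$ are within $\eta'$ of those of $v'$. With~\eqref{loc}, this
proves the claim for $t\geq\bar s$.

Let $\tilde v$ be the exact solution of the call in (c), and $\tilde v_i$ that
of the $i$th call in (b). They coincide at the times $t>t_i$, and
\[ \tilde v(t_i,\cdot)=\tilde v_i(t_i,\cdot)+\one_{\Omega'}g_i\enspace .\]
Put $z_i=\|v'(t_i,\cdot)-\tilde v(t_i,\cdot)\|$. We show by induction on $i$
that
\begin{equation}\label{zi}
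z_i\leq2M_j(1-\gamma/2)^i+6\eta'\enspace .
\end{equation}
Note that the right side is at most $3M_j$. For $i=0$, \eqref{zi} holds since
$\tilde v(t_0,\cdot)=0$. Assume that it holds up to $i-1$. Between two
corrections, $v'$ and $\tilde v_i$ satisfy the same nonexpansive recursion.
So $|v'-\tilde v_i|\leq3M_j$ and $\|\tilde v_i\|\leq5M_j\leq M_{j+1}$. The claim
at depth $j+1$ thus applies to the $i$th call in (b). Taking the rounding into
account, we obtain
\[ \big|g_i(B)-\gamma\Av(v'-\tilde v_i;Q_{i,B})\big|\leq3\gamma\eta'\enspace .\]
Apply Theorem~\ref{th-contr} to $v'$ and $\tilde v_i$ between the times $t_i$
and $t_{i-1}$, with the scheme $\one_{\Omega'}\Phi$. Since $v'$ and $\tilde v$
vanish outside $\Omega'$, we get
\[ z_i\leq(1-\gamma/2)z_{i-1}+3\gamma\eta'\enspace,\]
which implies~\eqref{zi}.

In the same way $\|\tilde v\|\leq M_{j+1}$, so the values of the call in (c)
are within $\eta'$ of $\tilde v$. Moreover $t_K=\bar s$, and
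$z_K\leq\eta+6\eta'$ by~\eqref{defK} and~\eqref{zi}. The schemes $\Phi$ and
$\Phi^g$ agree for $t<\bar s$, so $|v'-\tilde v|\leq z_K$ at these times.
With~\eqref{loc}, the total error is at most $2\eta+7\eta'\leq\eta_j$. This
proves the claim.

\emph{Evaluations.} A side of $\Omega$ with $a$ points is cut at most
$a/(\Lambda\omega)$ times. Each cut adds at most $2\omega$ to the total length
of the enlarged intervals. So the boxes $\Omega'$ of one call have together at
most $(1+2/\Lambda)^d\,\#\Omega$ points. In Step (2), the sum of the durations
of the recursive calls is
\[ n+K\tau+\sum_{i=1}^Ki\tau\leq n+K^2\tau\leq(1+1/\Lambda)\,n\enspace,\]
because $K\geq3$ and by~\eqref{short}. Let $V_j$ be the total volume of the
calls of depth $j$, plus the number of evaluations made in Step (1) at smaller
depths. We have shown that $V_{j+1}\leq e^{(2d+1)/\Lambda}V_j$. Since $V_0=N$,
the number of evaluations is
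\[ V_J\leq e^{2L(2d+1)/\Lambda}N\leq e^{\theta/2}N\leq(1+\theta)N\enspace .\]

\emph{Memory.} By the bounds above, all indices, values, corrections and
accumulated sums fit in $O(L)$ bits. The sides of $\Omega'$ have at most
$(\Lambda+2)\omega$ points. In Step (1), $\omega=O(\sqrt{\Lambda K^3})$, so a
layer has $O((\Lambda K)^{3d/2})$ entries. In Step (2),
$\omega=O(\sqrt{nK})$ and $r>\frac12\sqrt{n/(\nu\Lambda K^2)}$. So
$O((\Lambda K)^{3d/2})$ cells meet $\Omega'$, and each one carries $O(K)$
words. At most $J$ calls are in progress at any moment, each of them on one
tile. The memory is therefore
$O(JK(\Lambda K)^{3d/2})=O(\theta^{-3d/2}L^{3d+2})$ words.

\emph{Other operations.} We let Step (1) emit a whole time layer at once, as a
pointer and a box. Each caller discards the layer or intersects the box with
its own tile, and it reads the entries only when they enter one of its means.
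Likewise, Step (1) determines once per layer which callers have a correction
at that time. This costs $O(L)$ operations per layer. Since $\omega\geq L$,
passing from $\Omega$ to $\Omega'$ turns a side of $a$ points into one of at
least $\min(a,L)$ points. So every layer has at least $L$ entries, and the cost
is $O(1)$ per evaluation. The same bound covers the $O(L)$ operations which set
up a call or a tile, because Step (2) makes at least two calls, so that the
number of calls and tiles is at most a constant times the number of layers.

The means and the tables of a tile cost
$O(Kr^2\,\#\Omega')=O(n\,\#\Omega'/\Lambda)$ operations. Summed over all tiles
and depths, this is $O(JN/\Lambda)=O(N)$.

It remains to count the additions of corrections. A value computed with a
scheme $\Phi^g$ can be printed only if it passes through Step (c). Its time is
then smaller than $\bar s$, whereas all the $t_i$ are at least $\bar s$. So
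the $N$ evaluations whose results are printed involve no correction. There are
at most $\theta N$ other evaluations, and each involves at most $J$
corrections.
\end{proof}

Taking $\theta=1/\log_2(2N/\eps)$, we obtain the following result.

\begin{corollary}\label{cor-linear}
Under the assumptions of Theorem~\ref{th-main}, all the values can be printed
with error $\eps$ using at most $N+N/\log_2(2N)$ evaluations, $O(N)$ other word
operations and $O(\log^{9d/2+3}(2N/\eps))$ bits of memory.
\end{corollary}

\begin{remark}
When $\eps<1/2$, no deterministic algorithm can use fewer than $N$ evaluations
for all schemes. Indeed, take a linear scheme with $\chi=0$ and arbitrary
$\ell_{t,x}\in\{0,1\}$. The value at a node is revealed only by an evaluation
at that node.
\end{remark}

\section{Application to HJB equations}\label{sec-hjb}

We now apply Theorem~\ref{th-main} to~\eqref{HJB}, under the following
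assumptions. In this section, the constants depend on $d$ and on the data.
\begin{itemize}
\item[\bf(A1)] $\M$ is finite and $\U=[0,1]^{d'}$ for some $d'\geq 0$. The maps
$\psi,f^m,\sigma^m,\delta^m,\ell^m$ are bounded and Lipschitz continuous in all
their variables, and $\delta^m\geq0$. Deterministic subroutines return their
values at dyadic points with any prescribed precision.
\item[\bf(A2)] $\sigma^m(\sigma^m)\tp\geq\lambda I$ everywhere, for some
rational $\lambda>0$.
\end{itemize}
After dividing the rewards by a constant, we may assume that $|\psi|$ and
$|\ell^m|$ are at most $1/2$.

As in~\cite{AF3}, we split the diffusion into a reference part and a sum of
rank one terms, and we treat the drift by an upwind rule. We use lattice
increments in place of Gaussian ones, following the classical constructions
of~\cite{MW,KD}. Let $h$ be a small negative power of $4$ and let
$\Delta x=q\sqrt h$, where the integer $q$ is chosen below. Fix $x\in\Z^d$,
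$m\in\M$ and $u\in\U_h:=\U\cap\sqrt h\,\Z^{d'}$. Let $a,f,\delta,\ell$ be
dyadic approximations, with precision $h$, of
$\sigma^m(\sigma^m)\tp,f^m,\delta^m,\ell^m$ at $(x\Delta x,u)$. We take $a$
symmetric and $\delta\geq0$. For small $h$, we have $a\geq\frac\lambda2I$.

Fix a large integer $k$. Rounding the entries of
$k(a-\frac\lambda2I)^{1/2}$ gives an integer matrix $Z$, with entries bounded
by a constant $R$, such that $b=a-k^{-2}ZZ\tp$ satisfies
\[ \big|[b-\tfrac\lambda2I]_{ij}\big|\leq\lambda/(4d)\qquad\text{for all }i,j\enspace .\]
We choose the first such matrix in a fixed finite list. Then
$a=\sum_zc_z\,zz\tp$, where $z$ runs over the following family:
\begin{itemize}
\item the columns of $Z$, with $c_z=k^{-2}$;
\item the vectors $e_i+\sgn(b_{ij})e_j$ for $i<j$, with $c_z=|b_{ij}|$;
\item the vectors $e_i$, with $c_z=b_{ii}-\sum_{j\neq i}|b_{ij}|\geq\lambda/4$.
\end{itemize}
Choose $q$ such that $q^2\geq2\sum_zc_z$ in all cases. Let $p$ give the mass
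$c_z/(2q^2)$ to each of $z$ and $-z$, the additional mass $\sqrt h\,(f_i)_\pm/q$
to $\pm e_i$, and the remaining mass to $0$. For small $h$, $p$ is a
probability vector with $p(0)\geq1/4$ and $p(\pm e_i)\geq\lambda/(8q^2)$.
Moreover,
\begin{equation}\label{moments}
\Delta x\sum_ep(e)\,e=hf,\qquad\Delta x^2\sum_ep(e)\,ee\tp=ha+O(h^{3/2})\enspace,
\end{equation}
and the third moments of $p$ are $O(\sqrt h)$. Define
\begin{equation}\label{Th}
T^h(\phi)(x)=\max_{m\in\M,\,u\in\U_h}\Big\{h\ell+(1-h\delta)\sum_{e}p(e)\,\phi(x+e)\Big\}\enspace .
\end{equation}
Set $H=1/h+1$ and $T_t=T^h$ for $t<1/h$. Let $T_{1/h}(\phi)(x)$ be an
approximation of $\psi(x\Delta x)$ with precision $h$. This scheme has the
form~\eqref{example}, with $R,\beta,\kappa$ independent of $h$. Denote by $v^h$
the solution of $(T,[0,H),\Z^d)$. It satisfies $\|v^h\|\leq 2$.

\begin{corollary}\label{cor-hjb}
Assume {\rm(A1)} and {\rm(A2)}, and let $v$ be the bounded viscosity solution
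of~\eqref{HJB}. Fix a bounded set of $\R^d$. For $h$ small enough, a
deterministic algorithm prints a value within $2h$ of $v^h(t,x)$, and within
$Ch^{1/10}$ of $v(th,x\Delta x)$, for all $0\leq t\leq1/h$ and all $x$ such that
$x\Delta x$ lies in this set. Apart from the workspace of the subroutines
in {\rm(A1)}, it uses $O(\log^{3d+3}(1/h))$ bits of memory. It makes at most
$2N$ evaluations, where $N=O(h^{-1-d/2}\log^{d/2}(1/h))$ is the number of nodes
of the truncated grid.
\end{corollary}

\begin{proof}
We use the theorem of Barles and Jakobsen~\cite[Theorem~3.1]{BJ}. After a
change of sign and a reversal of time, it has the following consequence under
(A1). Let $T^h$ be monotone, with $T^h(\phi+c)\leq T^h(\phi)+c$ for constants
$c\geq0$. Suppose that, at the grid points,
\[ \big|h^{-1}\big(T^h(\varphi(t+h,\cdot))-\varphi(t,\cdot)\big)
-\partial_t\varphi-\Ha[\varphi]\big|\leq \mathcal E(h,\varepsilon)\]
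for all smooth $\varphi$ such that $\varphi=O(1)$ and
$\partial_t^iD^j\varphi=O(\varepsilon^{1-2i-j})$ for $i+j\geq1$. Then the error
of the scheme is at most the error on the final condition plus
$C\inf_{0<\varepsilon\leq1}(\varepsilon^{1/3}+\mathcal E(h,\varepsilon))$.

The operator~\eqref{Th} has the two order properties. In a Taylor expansion,
the time step and the terms of order three and four in space contribute
$O(h\varepsilon^{-3})$. By~\eqref{moments}, the terms of order at most two give
$\Ha[\varphi]$ up to $O(\sqrt h\,\varepsilon^{-1})$. This includes the rounding
of the coefficients and the replacement of $\U$ by $\U_h$. The choice
$\varepsilon=h^{3/10}$ yields $|v^h(t,x)-v(th,x\Delta x)|\leq Ch^{1/10}$.

Let $\Omega$ be the box $|x|_\infty\leq C\sqrt{H\log(1/h)}$, with $C$ large. By
Lemma~\ref{lem-trunc}, truncation to $\Omega$ changes $v^h$ by at most $h$ at
the required points. Apply Theorem~\ref{th-main} with $\eps=h$ and $\theta=1$,
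and discard the other values. An evaluation of~\eqref{Th} runs through the
controls one at a time, so it needs only $O(\log(1/h))$ further bits.
\end{proof}

\section{Lower bounds on the memory}\label{sec-lower}

In this section we also allow $\kappa=0$ in~\eqref{defP}, which gives the
degenerate schemes. The bounds concern the class of
Section~\ref{sec-schemes}, in which the coefficients may be discontinuous. They
use the counting method of Borodin and Cook~\cite{BC}, as applied to
matrix-vector products by Abrahamson~\cite{Abr}.

\begin{theorem}\label{th-lower}
Let $d\geq5$, $R=2$ and $\beta=0$. For a large integer $\rho$, let $H=\rho^2$,
$\Omega=[0,\rho)^d$, $N=\rho^{d+2}$ and $\eps=\rho^{-2d}$. Consider a possibly
randomized algorithm which uses at most $\Nev$ evaluations and $S\geq\log_2N$
bits of memory. Assume that, for every linear scheme of the
form~\eqref{example}, it prints the whole solution of $(T,[0,H),\Omega)$ with
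error at most $\eps$, with probability at least $1/2$. Then
\[ \Nev\,S\geq cN\rho^{d-4}\quad\text{if }\kappa=0,\qquad
\Nev\,S\geq cN(\log\rho)^{(d-4)/2}\quad\text{if }\kappa=\frac1{4d}\enspace .\]
\end{theorem}

\begin{proof}
Let $n\leq\rho/(20d)$ be a large power of $2$, let $W$ be a Hadamard matrix of
order $n$, and let $M=n^{d-1}$. We first build a block of the scheme which
computes $W^{\otimes(d-1)}z$ from a vector $z\in\{\pm1\}^M$.

\emph{A block when $\kappa=0$.} The block lives on the points $2y$ with
$y\in\{-4n,\ldots,4n\}^d$, and we describe it in the coordinates $y$. We take
$\chi=\ell=0$ at all other points. A \emph{move along the axis $i$} consists of
$n^2$ steps with $\ell=0$ and with the law $p^i$ which gives the masses
$\frac12,\frac14,\frac14$ to $0,2e_i,-2e_i$. On the block, $\chi=1$ during
these steps, except at the last one, where we are free to choose
$\chi\in[0,1]$.

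Let $G(k)$ be the probability that the corresponding lazy walk on $\Z$ goes
from $0$ to $k$ in $n^2$ steps without leaving $[-4n,4n]$. By symmetry, it is
also the probability of going from $k$ to $0$ in this way. The reflection
principle and the local central limit theorem give $G(k)\geq c_1/n$ for
$|k|\leq2n$, with $c_1>0$ an absolute constant.

Let $U$ be the $n\times n$ matrix of ones, and set
\[ A=\tfrac12\begin{pmatrix}U+W&U-W\end{pmatrix},\qquad
A'=\begin{pmatrix}I\\-I\end{pmatrix}\enspace .\]
The entries of $A$ are in $\{0,1\}$, and $AA'=W$. Rows and columns are numbered
from $1$. The first step of the backward recursion has $\chi=0$, and its
rewards write the array $(A')^{\otimes(d-1)}z$ on the hyperplane $y_d=0$. Each
entry of this array is $\pm z_k$ for one index $k$.

Suppose that the current array lies on the hyperplane $y_j=0$, and that the
axis $i$ still carries an index in $\{1,\ldots,2n\}$. Make a move along the
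axis $j$, ending with
\[ \chi(y)=A_{y_j,y_i}\,\frac{(c_1/n)^2}{G(y_j)G(y_i)}\qquad
\text{for }1\leq y_j\leq n,\ 1\leq y_i\leq2n\enspace,\]
and $\chi=0$ elsewhere. Then make a move along the axis $i$, ending with
$\chi=\one_{\{y_i=0\}}$. These two moves apply $(c_1/n)^2A$ to the index in
question. They leave the new index on the axis $j$, and the array on the
hyperplane $y_i=0$. We do this for each of the $d-1$ indices. After
$1+2(d-1)n^2$ steps in all, $M$ nodes, which we call \emph{marked}, carry the
entries of $(c_1/n)^{2(d-1)}W^{\otimes(d-1)}z$. We take $n$ as large as
allowed, so that $n$ is of order $\rho$.

\emph{A block when $\kappa=1/(4d)$.} Replace $p^i$ by the mean of $p^i$ and of
the uniform law on $\{\pm e_1,\ldots,\pm e_d\}$. This law belongs to $\Po$. The
solution vanishes outside $2\Z^d$, so the only effect is to multiply the marked
values by $2^{-2(d-1)n^2}$. We now take for $n$ the largest power of $2$ such
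that $n^2\leq\log_2\rho$. The factor is then at least $\rho^{-2(d-1)}$.

In both cases, for large $\rho$, a marked value known within $\eps$ determines
the corresponding integer entry of $W^{\otimes(d-1)}z$.

\emph{Counting.} Fill the grid with translates of the block, placed in disjoint
cubes of side $20n$ and in disjoint time intervals, with independent uniform
vectors $z$. The blocks do not interact. The number of marked nodes is
$N_*\geq cNM/n^{d+2}=cN/n^3$. Each evaluation reveals at most one of the random
signs.

Consider a run of at most $M/2$ evaluations, from a fixed memory state and with
fixed random bits. Condition on the signs that it reads. Its output is then
fixed, and the other signs remain independent and uniform. Suppose that it
prints $k$ distinct marked nodes. If these values are accurate, the unread
signs satisfy $k$ given linear equations. When $k'$ of the equations belong to
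one block, their matrix has $k'$ rows and at least $M/2$ columns, and it is a
submatrix of a Hadamard matrix of order $M$. Its squared Frobenius norm is at
least $k'M/2$ and its squared operator norm is at most $M$, so its rank is at
least $k'/2$. The whole system has rank at least $k/2$. Hence the run prints
$k$ accurate marked values with probability at most $2^{-k/2}$.

Applied to the initial state with $k=N_*$, this shows that $\Nev>M/2$. Cut the
computation into $P=\lceil2\Nev/M\rceil\leq4\Nev/M$ phases of at most $M/2$
evaluations. If the algorithm succeeds, some phase prints
$k=\lceil N_*/P\rceil$ accurate marked values. A union bound over the phases
and their initial memory states gives $1/2\leq P\,2^S2^{-k/2}$. If $P\leq N$,
this implies $k\leq6S$. If $P>N$, then $k=1\leq6S$. Therefore
\[ 24\,\Nev S\geq N_*M\geq cNn^{d-4}\enspace,\]
and the two choices of $n$ give the two bounds.
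\end{proof}

In the setting of Theorem~\ref{th-lower}, allow $2N$ evaluations. Up to constant
factors, the least memory then lies between $(\log\rho)^{(d-4)/2}$ and
$(\log\rho)^{3d+3}$ for uniformly elliptic schemes. For degenerate schemes, it
lies between $\rho^{d-4}$ and the $\rho^d\log\rho$ bits used by plain dynamic
programming. The exact exponents remain open.

\end{document}
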